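\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm i}
\numberwithin{equation}{section}

\title{Optimal Normal Approximation for Complier Expected Shortfall Treatment Effects with a Binary Instrumental Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complier expected shortfall treatment effect (CRESTE) measures the effect of an endogenous treatment on one tail of the outcome distribution. Wei, Tan and He (2023) proved that a two-step estimator of it is asymptotically normal. We determine how accurate normal inference on the CRESTE can be. Suppose there are $k$ continuous covariates, the instrument propensity has smoothness $s$, the noncomplier regressions have smoothness $t\ge0$, and the complier distribution function has smoothness $\nu\ge1$ in the outcome. For $s+t>k/2$ we construct a root-$n$ estimator whose studentized law is within total variation distance of order
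\[
n^{1/2-(s+t)/k}+n^{-\nu/2}(\log n)^{-(\nu+1)/2}
\]
of the normal law, uniformly over the model. No one-sided confidence bound with root-$n$ precision has a worst-case coverage error of smaller order. At the price of an arbitrarily slowly diverging factor in the error, the limiting covariance matches or improves on that of the two-step estimator.
\end{abstract}

\section{Introduction}

The effect of an intervention often varies over the distribution of the response, and in many studies the lower tail matters most. A job training program, for example, is judged largely by what it does for those with low earnings. The expected shortfall, which is the mean of the response below a given quantile, summarizes that tail. When participation is self-selected but a binary instrument is available, distributional effects of this kind are identified for the compliers (Abadie et al., 2002).

Chen and Yen (2021) and Wei, Tan and He (2023) studied a linear model for the complier expected shortfall treatment effect (CRESTE). The latter authors combined kernel estimates of complier probabilities with the orthogonal score of Barendse (2020). Their main result, Theorem 3, gives asymptotic normality at a fixed distribution. With $l$ covariates, it requires more than $l+1$ derivatives of two conditional probabilities of the instrument and three derivatives of the complier density. It does not say how quickly the coverage of a confidence interval approaches its nominal level.

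The first-order theory of related problems is well developed. Hong and Nekipelov (2010) derived efficiency bounds for complier moment models, and Kallus et al.\ (2024) developed debiased estimators for quantile-type parameters. For average effects, root-$n$ estimation requires the smoothness orders of two nuisance functions to add up to half the dimension (Robins et al., 2009), and it is possible above that threshold (Liu et al., 2017; McClean et al., 2024). Zhang et al.\ (2026) extended higher-order estimators to implicitly defined parameters, including quantiles and expected shortfalls.

Less is known about accuracy. Normal approximation bounds of order $n^{-1/2}$ or larger are available for averaged derivatives (Robinson, 1995), for exogenous expected shortfall regression (He et al., 2023) and for debiased machine learning (Chernozhukov et al., 2023; Qiu, 2025). Edgeworth refinements exist for particular semiparametric estimators (Nishiyama and Robinson, 2005; Cattaneo et al., 2024). Bootstrap iteration reaches arbitrarily high orders for smooth functions of means (Hall and Martin, 1988), but the CRESTE is not such a function. Optimal coverage error has been studied for a mean (Hall and Jing, 1995) and within a class of Wald intervals for a regression function (Calonico et al., 2022). We know of no earlier result that identifies the best attainable accuracy for an expected shortfall parameter.

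In this article we show that, with the notation of the abstract, the best accuracy is of exact order
\begin{equation}\label{rate}
r_n=n^{1/2}\rho_n,\qquad \rho_n=n^{-(s+t)/k}+(n\log n)^{-(\nu+1)/2}.
\end{equation}
The upper bound holds in total variation, so it covers Wald intervals and regions at every level. The lower bound covers every one-sided procedure with root-$n$ precision, including bootstrap and Edgeworth corrections. Under the smoothness assumed by Wei, Tan and He (2023), $r_n=o(n^{-1/2})$. If the covariates are also discrete, as in their job training application, the optimal error is $n^{-2}(\log n)^{-5/2}$.

Several ingredients come from other problems. The weights use least squares partialling out, as in Donald and Newey (1994). The quantile step uses a smoothed form of the zero-counting formula of Kac (1943), and powers of means are estimated by products over independent subsamples, as in Koltchinskii and Li (2023). The gain from $n$ to $n\log n$, and the moment matching that limits it, go back to Lepski et al.\ (1999); see also Cai and Low (2011). Sampling from the positive part of a signed kernel was used by Lou et al.\ (2024). Our lower bound for the first term of \eqref{rate} adapts the mixtures of Robins et al.\ (2009) and the clustering argument of Shen et al.\ (2020); see Aronow and Lopatto (2026) for related constructions.

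\section{Preliminaries on the Complier Model and the Two-Step Estimator}

\subsection{The Potential Outcomes Framework}

We observe a response $Y$, a binary treatment $D$, a binary instrument $V$ and covariates $X\in\mathbb R^l$ that include an intercept. The potential treatments are $D_0,D_1$ and the potential outcomes are $Y_0,Y_1$. Let $\mathcal C=\{D_1>D_0\}$ be the complier event, $p_{\mathcal C}(x)=\Pr(\mathcal C\mid X=x)$ and $\pi(x)=\Pr(V=1\mid X=x)$.

\begin{assumption}\label{iv}
$D=D_V$, $Y=Y_D$, $D_1\ge D_0$ and $p_{\mathcal C}(X)>0$. Given $X$, the instrument $V$ is independent of $(Y_0,Y_1,D_0,D_1)$.
\end{assumption}

Put $Z=(D,X^\top)^\top$, $z_d=z_d(x)=(d,x^\top)^\top$ and $p=l+1$. Let $F_d(\cdot\mid x)$ be the distribution function of $Y_d$ given $X=x$ and $\mathcal C$. For a fixed $\alpha\in(0,1)$, the model is
\begin{equation}\label{model}
F_d^{-1}(\alpha\mid x)=z_d^\top\beta^*,\qquad
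\frac1\alpha\int_0^\alpha F_d^{-1}(u\mid x)\,du=z_d^\top\gamma^*,\qquad d=0,1.
\end{equation}
The CRESTE is the first coordinate $\gamma_1^*$. We use the functions
\[
\phi_\beta(y,z)=I(y\le z^\top\beta)-\alpha,\qquad
T_\beta(y,z)=z^\top\beta+\frac{\min(y-z^\top\beta,0)}{\alpha},\qquad
e_\beta=T_\beta-z^\top\gamma^*,
\]
evaluated at $(Y,Z)$ when no argument is shown. The complier and noncomplier regressions of a function $\xi(y,z)$ are
\[
\xi_d^{\rm c}(x)=\E\{\xi(Y_d,z_d)\mid X=x,\mathcal C\},\qquad
\xi_d^{\rm n}(x)=\E\{\xi(Y_d,z_d)I(D_0=D_1=d)\mid X=x\}.
\]

\subsection{The Two-Step Estimator}

Wei, Tan and He (2023) estimate $\Pr(\mathcal C\mid Y,Z)$ from kernel estimates of $\pi(X)$ and $\Pr(V=1\mid Y,Z)$. With these weights they compute a quantile regression estimate $\hat\beta$ and regress $T_{\hat\beta}$ on $Z$. Their Theorem 3 gives the limit $N(0,J_2^{-1}\Omega_2J_2^{-1})$ for the scaled error, where $J_2=\E\{I(\mathcal C)ZZ^\top\}$, $\Omega_2=\E(\Psi\Psi^\top)$ and, up to sign,
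\begin{equation}\label{psi}
\Psi=\Big\{1-\frac{D(1-V)}{1-\pi}-\frac{(1-D)V}{\pi}\Big\}Ze_{\beta^*}
+(V-\pi)\E\Big[\Big\{\frac{(1-D)V}{\pi^2}-\frac{D(1-V)}{(1-\pi)^2}\Big\}Ze_{\beta^*}\Bigm|X\Big].
\end{equation}

\section{The Proposed Method}

Let $X$ take values in $\mathcal A\times[0,1]^k$, where $k\ge1$ and $\mathcal A$ is a finite set spanning $\mathbb R^{l-k}$. Write $X_c$ for the continuous part. The method uses the smoothness orders $s,t,\nu$ and the bound $K$ of Section~\ref{sec:asym}, with $s+t>k/2$. Set
\[
\eta=\min\Big(\frac{s+t}{k}-\frac12,\frac12\Big),\quad
\epsilon=\frac{\eta}{2p+8},\quad
m=\Big\lceil\frac{(2p+2)\nu}{\eta}\Big\rceil,\quad m_0=6+m(3m+p+2).
\]

\subsection{Complier Weights from Local Least Squares}

Fix an integer $b$ and let $n_0=n/(b+m_0+1)$. From the sample take $b$ main folds and $m_0$ auxiliary folds, all disjoint, with independent Poisson$(n_0)$ sizes. A fold is \emph{fresh} if it is auxiliary and has not yet been used. For each value in $\mathcal A$, divide $[0,1]^k$ into cubic cells of side $h=1/\lceil(n_0/b)^{1/k}\rceil$.

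Within fold $f$ and cell $g$, regress $V$ by least squares on the polynomials in $X_c$ of degree at most $\lceil\max(s,t)\rceil$. Call the fitted values $\hat\pi_i$, and define
\[
\hat\kappa_i=(2D_i-1)(V_i-\hat\pi_i),\qquad
\PP_{fg}\xi=\frac1{n_0}\sum_{i\in(f,g)}\hat\kappa_i\,\xi(Y_i,Z_i),\qquad \PP_f=\sum_g\PP_{fg}.
\]
If the cell has more than $b^2$ observations in that fold, set their weights to zero. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bounded}
|\PP_{fg}\xi|\le b^2\sup|\xi|/n_0 .
\end{equation}

Let $W(x)=\{W_{dd'}(x)\}_{d,d'=0,1}$ be symmetric, with eigenvalues in $[1/K,K]$. We call $W$ \emph{admissible} if it is also constant on cells and is either nonrandom or computed from two fresh folds. The identity matrix is one choice. Define $A(z_d)=\sum_{d'}W_{dd'}(x)z_{d'}$ and
\[
G_{fg}(\beta)=\PP_{fg}(Z\phi_\beta),\qquad G_f=\sum_gG_{fg},\qquad J_f=\PP_f(AZ^\top).
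\]

\subsection{Estimation Procedure}

Two steps use the polynomial
\[
\mathcal E(x_1,\ldots,x_m)=1+\sum_{j=1}^m x_1\cdots x_j/j!.
\]
For independent arguments with common mean $x$, its mean is the Taylor polynomial of $e^x$ of degree $m$.

\medskip\noindent\textbf{Step 1: pilot estimates.} Use four fresh folds, labelled $1$ to $4$. Let $\tilde\beta$ minimize $\|G_1(\beta)\|$ over a $1/n$-net of $\{\|\beta\|\le K\}$ with $O(n^p)$ points. Put $\tilde J=\PP_2(AZ^\top)$ and $\tilde\gamma=\tilde J^{-1}\PP_2(AT_{\tilde\beta})$. Define
\[
\Gamma_{fg}(\beta)=\PP_{fg}\{A(T_\beta-Z^\top\tilde\gamma)\},\qquad
\Gamma_f=\sum_g\Gamma_{fg},\qquad \zeta_{fg}=\tilde J^{-1}\Gamma_{fg}(\tilde\beta),
\]
and $\tilde\Sigma=\{n/(2b)\}\sum_g(\zeta_{3g}-\zeta_{4g})(\zeta_{3g}-\zeta_{4g})^\top$.

\medskip\noindent\textbf{Step 2: one-step estimate.} Compute $\check\gamma=\tilde\gamma+b^{-1}\sum_{f\ \rm main}\sum_g\zeta_{fg}$.

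\medskip\noindent\textbf{Step 3: bias of the one-step estimate.} The score $\Gamma_f$ should have been evaluated at the zero of the mean quantile score. We approximate evaluation at that unknown point by an integral.

Let $\mathcal K(u)=\int e^{\ii\omega^\top u}\chi(\omega)\,d\omega$, where $\chi$ is smooth, even, supported in the unit ball of $\mathbb R^p$, constant near zero, and scaled so that $\int\mathcal K=1$. Then $\mathcal K$ is a Schwartz function whose moments of positive order vanish. Let $\mathcal L$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\ldots,\lceil\nu\rceil-1$. Take $\mathcal L\ge0$ if $\nu=1$. Set
\[
\delta=C_0(n\log n)^{-1/2},\qquad R=n^{\epsilon-1/2},\qquad \mathcal B=\{\beta:\|\beta-\tilde\beta\|<R\},
\]
where the constant $C_0$ is large enough for \eqref{modulus} below. A superscript $\delta$ denotes convolution in $\beta$ with $\delta^{-p}\mathcal L(\cdot/\delta)$. From fresh folds $f_1,\ldots,f_m$, compute the real-valued function
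\[
\hat{\mathcal K}(\beta)=\delta^{-p}\int\chi(\omega)\prod_g
\mathcal E\big\{\ii\omega^\top G^\delta_{f_1g}(\beta)/\delta,\ldots,\ii\omega^\top G^\delta_{f_mg}(\beta)/\delta\big\}\,d\omega .
\]
Let $\hat{\mathcal D}(\beta)$ be the determinant of the matrix whose $j$th row is the $j$th row of $\nabla G_f^\delta(\beta)$, with a different fresh fold for each row. With one more fresh fold $f$, put
\[
\hat H=\int_{\mathcal B}\{\Gamma_f(\tilde\beta)-\Gamma_f(\beta)\}\,\hat{\mathcal K}(\beta)\hat{\mathcal D}(\beta)\,d\beta .
\]
With further fresh folds $f'_0,\ldots,f'_m$, the bias estimate is
\[
\hat\vartheta=\tilde J^{-1}\hat H-\hat N\tilde J^{-1}\{\Gamma_{f'_0}(\tilde\beta)-\hat H\},\qquad
\hat N=\sum_{j=1}^m\prod_{a=1}^j(I-\tilde J^{-1}J_{f'_a}).
\]

\medskip\noindent\textbf{Step 4: cumulants.} Let $\mathsf k_j$ be Fisher's $k$-statistic for $m$ observations. It is a homogeneous polynomial of degree $j$ and is unbiased for the $j$th cumulant. With $f$ ranging over $m$ fresh folds, form the polynomial
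\[
\hat\Theta(u)=n^{1/2}u^\top\hat\vartheta-\frac12u^\top\tilde\Sigma u
+\sum_{j=2}^m\frac b{j!}\sum_g\mathsf k_j\big\{(n^{1/2}u^\top\zeta_{fg}/b)_f\big\}.
\]
Carry out Steps 3 and 4 a total of $m$ times on fresh folds, obtaining $\hat\Theta_1,\ldots,\hat\Theta_m$.

\medskip\noindent\textbf{Step 5: correction.} Define the signed density $q$ by
\begin{equation}\label{q}
\int e^{\ii\omega^\top x}q(x)\,dx=e^{-\|\omega\|^2/(2b)}\,
\mathcal E\{-\hat\Theta_1(\ii\omega),\ldots,-\hat\Theta_m(\ii\omega)\}.
\end{equation}
It is a normal density times a real polynomial, and it integrates to one. Draw $\Xi$ from the density proportional to the positive part $q_+$, and report
\[
\hat\gamma=\check\gamma+n^{-1/2}\Xi,\qquad \hat\Sigma=\tilde\Sigma+b^{-1}I .
\]
If the fold sizes add up to more than $n$, or if $\tilde J$ is singular, report $(0,I)$.

\begin{remark}
The noise $\Xi$ is designed to cancel the bias and the higher cumulants of $\check\gamma$, as well as the error in $\tilde\Sigma$. Given the pilot estimates, its density is essentially the mean of $q$. The estimates in Steps 3 and 4 may therefore converge slowly, provided that their bias is small.
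\end{remark}

\section{Asymptotic Properties}\label{sec:asym}

For $a>0$, call a function $a$-smooth with constant $K$ if its partial derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $K$, and those of the highest order are H\"older with exponent $a-\lceil a\rceil+1$ and constant $K$. For a function of $x$, this is required for each value in $\mathcal A$. Fix $s>0$, $t\ge0$, $\nu\ge1$ and $K\ge2$. The observations are independent with common law $P$. Let $\mathcal P$ be the class of laws that satisfy Assumption~\ref{iv}, model \eqref{model} and the following conditions, with all smoothness constants equal to $K$.

\begin{itemize}
\item[(R1)] $X_c$ has a density bounded by $K$. Also $Y\ge-K$, $\|\beta^*\|\le K$ and $\|\gamma^*\|\le K$.
\item[(R2)] $1/K\le\pi\le1-1/K$, and $\E\{I(\mathcal C)ZZ^\top\}\succeq I/K$.
\item[(R3)] On $\{y:|y-z_d^\top\beta^*|\le1/K\}$, the function $F_d(\cdot\mid x)$ is $\nu$-smooth and its derivative is at least $1/K$ almost everywhere.
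\item[(R4)] $\pi$ is $s$-smooth. If $t>0$, then $(\phi_\beta)_d^{\rm n}$ and $(e_\beta)_d^{\rm n}$ are $t$-smooth for $d=0,1$ and $\|\beta-\beta^*\|\le1/K$.
\end{itemize}

Condition (R3) concerns smoothness in $y$ only. When $t=0$, the propensity $\pi$ is the only nuisance function that has to be smooth in $x$, and the noncomplier outcomes may have atoms. No smoothness is imposed on $\Pr(V=1\mid Y,Z)$, and no lower bound on $\Pr(\mathcal C\mid Y,Z)$ or on the covariate density. Consider a law that satisfies Conditions (C1)--(C8) of Wei, Tan and He (2023), with a common rectangular support in their (C2). Their bandwidth conditions force $\pi$ to have more than $l+1$ derivatives. After rescaling $X_c$, such a law belongs to $\mathcal P$ with $s>l+1>k$, $t=0$, $\nu=4$ and some $K$.

\begin{theorem}[Normal approximation for $\hat\gamma$]\label{upper}
Let $s+t>k/2$, and let $\mathcal Z\sim N(0,I)$ be independent of $\hat\Sigma$. There is $b_0$ such that, for every $b\ge b_0$, some $C_b<\infty$ and all large $n$,
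\[
\sup_{P\in\mathcal P}\TV\Big\{\big(\hat\Sigma,\ n^{1/2}(\hat\gamma-\gamma^*)\big),\ \big(\hat\Sigma,\ \hat\Sigma^{1/2}\mathcal Z\big)\Big\}\le C_br_n,
\]
and $\sup_{P\in\mathcal P}\Pr(\|\hat\Sigma\|>C_b)\le C_br_n$. Both bounds hold uniformly over admissible $W$.
\end{theorem}

We next identify the limiting covariance. Let $\mathbf z(x)$ be the matrix with rows $z_0^\top,z_1^\top$. Put $\lambda=\pi(1-\pi)p_{\mathcal C}$, $\mathbf e=(D-1,D)^\top e_{\beta^*}$, $\tilde{\mathbf e}=(V-\pi)\{\mathbf e-\E(\mathbf e\mid X)\}$ and $\Lambda(X)=\E(\tilde{\mathbf e}\tilde{\mathbf e}^\top\mid X)$. Define
\[
J(W)=\E(\lambda\,\mathbf z^\top W\mathbf z),\qquad
\Omega(W)=\E(\mathbf z^\top W\Lambda W\mathbf z),\qquad
\Sigma(W)=J(W)^{-1}\Omega(W)J(W)^{-1}.
\]

\begin{theorem}[Asymptotic distribution of $\hat\gamma$]\label{limit}
Let $s+t>k/2$ and let $a_n\to\infty$ be arbitrary. There is a sequence $b_n\to\infty$, not depending on $P$, for which the total variation distance in Theorem~\ref{upper} is at most $a_nr_n$ for large $n$. Moreover, if $P\in\mathcal P$ and the admissible weights $W_n$ satisfy $\int\|W_n-W\|^2dP_X\to_p0$ for a nonrandom $W$, then
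\[
\hat\Sigma\to_p\Sigma(W),\qquad n^{1/2}(\hat\gamma-\gamma^*)\to_dN\{0,\Sigma(W)\}.
\]
\end{theorem}

By Proposition~\ref{weights}, one choice of estimated weights gives $\Sigma(W)=J_2^{-1}\Omega_2J_2^{-1}$. This recovers the limit in Theorem 3 of Wei, Tan and He (2023) throughout $\mathcal P$. The same proposition gives the weights that minimize $\Sigma(W)$.

\begin{theorem}[Optimality of the rate]\label{lower}
Let $s>0$, $t\ge0$ and $\nu\ge1$, and let $K$ be sufficiently large. For every $B>0$ and $\varepsilon_0\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. If a possibly randomized statistic $U_n$ satisfies
\begin{equation}\label{precision}
\inf_{P\in\mathcal P}\Pr(n^{1/2}|U_n-\gamma_1^*|\le B)\ge\varepsilon_0,
\end{equation}
then, for every $\tau\in(0,1)$,
\[
\sup_{P\in\mathcal P}|\Pr(\gamma_1^*\le U_n)-\tau|\ge c\min(1,r_n).
\]
\end{theorem}

By Theorem~\ref{upper}, the Wald bound $U_n=\hat\gamma_1+\Phi^{-1}(\tau)(\hat\Sigma_{11}/n)^{1/2}$ satisfies \eqref{precision} for large $B$ and has coverage error $O(r_n)$. Hence $r_n$ is the exact minimax order, including the power of the logarithm. When $s+t\le k/2$, the coverage error cannot tend to zero uniformly. Some condition like \eqref{precision} is needed, because a bound that equals $+\infty$ or $-\infty$ according to a coin toss has exact coverage.

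\begin{remark}
If all covariates are discrete, append an independent uniform covariate with coefficient zero. Then (R4) holds for every $s$, and only the term $n^{-\nu/2}(\log n)^{-(\nu+1)/2}$ remains. The lower bound for this term uses $\pi=1/2$ and makes no use of the covariates. It therefore applies even when the instrument is randomized with known probability.
\end{remark}

\section{Discussion}

Two features limit the accuracy of inference on the CRESTE. Confounding of the instrument cannot be resolved below the covariate scale $n^{-1/k}$, and the effect of the unknown quantile cannot be resolved below the outcome scale $(n\log n)^{-1/2}$. Neyman orthogonality is the reason the second scale enters \eqref{rate} with the power $\nu+1$ and not $\nu$.

The estimator is a theoretical benchmark. It is randomized, uses many folds and is tuned to the smoothness orders, and we make no claim about its behavior in moderate samples. Theorem~\ref{lower} applies to each endpoint of an equal-tailed interval. It does not bound the total coverage error of a two-sided interval, in which the two tail errors may cancel. Finally, the quantile moments could be used to reduce the variance further, so we do not claim semiparametric efficiency in the joint model.

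\appendix
\section{Propositions}

Throughout the appendices $n$ is large. We draw the folds from an infinite sample, which changes the procedure only on an event of exponentially small probability. The $\PP_{fg}$ are then independent over $(f,g)$ and identically distributed over $f$. We condition on $W$. The constants $c,C$ in this appendix do not depend on $P$, $W$, $n$ or $b$.

\begin{prop}\label{mean}
There are signed measures $\mu_0,\mu_1$, each within $C(b^{-1}+h^s)$ of $\lambda\,dP_X$ in total variation, such that for every bounded $\xi$,
\[
\E\PP_f\xi=\sum_d\int\xi_d^{\rm c}\,d\mu_d+\mathcal N\xi .
\]
If on every cell $\xi_0^{\rm n}$ and $\xi_1^{\rm n}$ are within $a$ of polynomials of degree at most $\lceil\max(s,t)\rceil$, then $|\mathcal N\xi|\le Ch^sa$. In particular, $|\mathcal N\xi|\le Ch^s\sup|\xi|$.
\end{prop}

\begin{proof}
Let $\Pi$ be the block-diagonal orthogonal projection that equals the least squares hat matrix on cells with at most $b^2$ observations, and the identity on the other cells. With $M=I-\Pi$ we have $\hat\kappa_i=(2D_i-1)(MV)_i$. There are at most $Cn_0/b$ cells. Each count $N_g$ is Poisson with mean at most $Kb$, so $\E\{N_gI(N_g>b^2)\}=\E N_g\Pr(N_g\ge b^2)\le(K/b)\E N_g$. Together with Taylor's theorem for $\pi$, this gives
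\begin{equation}\label{trace}
\E\,\mathrm{tr}\,\Pi\le Cn_0/b,\qquad \|M\pi\|^2\le Ch^{2s}\sum_gN_g .
\end{equation}
Condition on the covariates of the fold. A complier has $D_i=V_i$, while the pair $(D_i,Y_i)$ of a noncomplier does not depend on $V_i$. By Assumption~\ref{iv}, the conditional mean of $\hat\kappa_i\xi(Y_i,Z_i)$ is
\[
\sum_d\omega_{id}\,p_{\mathcal C}(X_i)\xi_d^{\rm c}(X_i)+(M\pi)_i(\xi_1^{\rm n}-\xi_0^{\rm n})(X_i),
\]
where $\omega_{id}$ is the conditional mean of $(2d-1)(MV)_iI(V_i=d)$. Explicitly,
\[
\omega_{id}=M_{ii}\pi_i(1-\pi_i)+(2d-1)\Pr(V_i=d\mid X_i)(M\pi)_i .
\]
Define $\mu_d(\cdot)=n_0^{-1}\E\sum_i\omega_{id}p_{\mathcal C}(X_i)I(X_i\in\cdot)$. Since $|\omega_{id}-\pi_i(1-\pi_i)|\le\Pi_{ii}+|(M\pi)_i|$, the bound on $\mu_d$ follows from \eqref{trace}. The remaining term is $\mathcal N\xi=n_0^{-1}\E\{(M\pi)^\top M(\xi_1^{\rm n}-\xi_0^{\rm n})\}$. As $M$ annihilates cellwise polynomials, the Cauchy--Schwarz inequality completes the proof.
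\end{proof}

Let $\bar J=\E J_f$, and define
\[
G(\beta)=\sum_d\int z_d\{F_d(z_d^\top\beta\mid x)-\alpha\}\,d\mu_d,\qquad
H(\beta)=\frac1\alpha\sum_d\int A(z_d)\int_{z_d^\top\beta^*}^{z_d^\top\beta}\{\alpha-F_d(y\mid x)\}\,dy\,d\mu_d .
\]

\begin{prop}\label{pop}
There is $b_0$ such that, for $b\ge b_0$ and a ball $\mathcal B_0$ of fixed radius about $\beta^*$, the following hold.
\begin{itemize}
\item[(a)] On $\mathcal B_0$, $\|\E G_f(\beta)-G(\beta)\|+\|\E\PP_f(Ae_\beta)-H(\beta)\|\le Ch^{s+t}$.
\item[(b)] On $\mathcal B_0$, $G$ is $\nu$-smooth and $H$ is $(\nu+1)$-smooth with constant $C$, and $(\beta-\beta')^\top\{G(\beta)-G(\beta')\}\ge c\|\beta-\beta'\|^2$. The functions $G$, $H$ and $\nabla H$ vanish at $\beta^*$.
\item[(c)] $\|\E G_f(\beta)\|\ge c\|\beta-\beta^*\|-Ch^{s+t}$ whenever $\|\beta\|\le K$.
\item[(d)] $\|\bar J-J(W)\|\le C(b^{-1}+h^s)$ and $\|\bar J^{-1}\|\le C$.
\end{itemize}
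\end{prop}

\begin{proof}
As a function of $y$, the complier mean of $y+\alpha^{-1}\min(Y_d-y,0)$ has derivative $1-F_d(y\mid x)/\alpha$ almost everywhere. It equals $z_d^\top\gamma^*$ at $y=z_d^\top\beta^*$. Thus $G$ and $H$ are the complier terms in Proposition~\ref{mean}. Since $z_d$ and $A(z_d)$ are affine on each cell, (R4) gives (a). The smoothness and vanishing statements in (b) follow from (R3).

By (R2), $\sum_d\int z_dz_d^\top\lambda\,dP_X\succeq cI$. Put $u=z_d^\top(\beta-\beta')$. By (R3) and the monotonicity of $F_d$,
\[
cu^2\le u\{F_d(z_d^\top\beta\mid x)-F_d(z_d^\top\beta'\mid x)\}\le Cu^2
\]
when $\beta,\beta'\in\mathcal B_0$, and also when $\beta'=\beta^*$ and $\|\beta\|\le K$. Replacing $\lambda\,dP_X$ by $\mu_d$ changes the integral of the middle term by at most $C(b^{-1}+h^s)\|\beta-\beta'\|^2$. For large $b_0$ this proves the inequality in (b), and also $\|G(\beta)\|\ge c\|\beta-\beta^*\|$ for $\|\beta\|\le K$. Part (c) follows from (a) inside $\mathcal B_0$, and from $\|\E G_f-G\|\le Ch^s$ outside it. Part (d) follows from Proposition~\ref{mean} and $J(W)\succeq cI$.
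\end{proof}

\begin{prop}\label{weights}
Let $W_0=\mathrm{diag}\{1/\pi,1/(1-\pi)\}$. Then $\Sigma(W_0)=J_2^{-1}\Omega_2J_2^{-1}$. If $W_{\rm opt}=\lambda\Lambda^{-1}$ has eigenvalues in $[1/K,K]$, then $\Sigma(W_{\rm opt})\preceq\Sigma(W)$ for every $W$. In both cases there are admissible estimates that converge in $L^2(P_X)$ in probability, provided $b_n\to\infty$ slowly enough.
\end{prop}

\begin{proof}
We have $J(W_0)=\E[p_{\mathcal C}\{(1-\pi)z_0z_0^\top+\pi z_1z_1^\top\}]=J_2$. Because $(e_{\beta^*})_d^{\rm c}=0$,
\begin{equation}\label{meanind}
\E(\mathbf e\mid X,V)=\E(\mathbf e\mid X).
\end{equation}
The first term of \eqref{psi} is $(V-\pi)\mathbf z^\top W_0\mathbf e$. By \eqref{meanind}, the second is $-(V-\pi)\mathbf z^\top W_0\E(\mathbf e\mid X)$. Hence $\Omega(W_0)=\Omega_2$.

The optimality argument is that of Chamberlain (1987). The covariance of $\mathbf z^\top W\tilde{\mathbf e}$ with $\mathbf z^\top W_{\rm opt}\tilde{\mathbf e}$ is $J(W)$, and the latter vector has variance $J(W_{\rm opt})$. The matrix Cauchy--Schwarz inequality gives $\Sigma(W)\succeq J(W_{\rm opt})^{-1}=\Sigma(W_{\rm opt})$.

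Since $\lambda=\mathrm{Cov}(V,D\mid X)$, both weights are continuous functions of finitely many conditional means of bounded variables. Cell averages estimate such means consistently in $L^2(P_X)$ when the cell diameters tend to zero and the number of cells is $o(n_0)$ (Gy\"orfi et al., 2002, Theorem 4.2). To estimate $e_{\beta^*}$, compute $(\tilde\beta,\tilde\gamma)$ as in Step 1 with identity weights, on the two folds reserved for $W$. By Lemma~\ref{pilot}, this substitution changes all cell averages by a uniform $o_p(1)$. Clipping the eigenvalues of the resulting matrices to $[1/K,K]$ gives the required estimates.
\end{proof}

\section{Proof of Theorems \ref{upper}--\ref{lower}}

We first state four lemmas, which are proved in Appendix~\ref{app:lem}. Constants in $O(\cdot)$ may depend on $b$, but not on $P$ or $W$. Let $\E_*$ and $\Var_*$ be conditional on $W$ and Step 1. Write $\xi_n=O_*(a_n)$ if $\E_*\|\xi_n\|^j=O(a_n^j)$ for every $j\ge1$. By Hoeffding's inequality, a centered sum of $O(n)$ independent terms of size $O(1/n)$ is $O_*(n^{-1/2})$. Put $\Sigma_n=(n/b)\sum_g\Var_*(\zeta_{fg})$ for a main fold $f$.

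\begin{lemma}\label{pilot}
There is an event $\mathcal G$, determined by $W$ and Step 1, with $\Pr(\mathcal G^c)=O(n^{-a})$ for every $a$, on which $\|\tilde J^{-1}\|+\|\tilde\Sigma\|=O(1)$ and
\[
\|\tilde\beta-\beta^*\|+\|\tilde\gamma-\gamma^*\|+\|\tilde J-\bar J\|+\|\tilde\Sigma-\Sigma_n\|=O(n^{-1/2}\log n).
\]
\end{lemma}

\begin{lemma}\label{quant}
On $\mathcal G$, $\E_*\hat H=H(\tilde\beta)+O(\rho_n)$ and $\hat H=O_*(n^{-1/2-\eta/2})$.
\end{lemma}

\begin{lemma}\label{gauss}
Work conditionally on $W$ and Step 1, on $\mathcal G$. Let $S$ be a constant plus a sum of $O(n)$ independent centered vectors of size $O(n^{-1/2})$. Put
\[
\Theta(u)=\sum_{j=1}^m\mathrm{cum}_j(u^\top S)/j!-u^\top\tilde\Sigma u/2 .
\]
Let $\hat\Theta_1,\ldots,\hat\Theta_m$ be real polynomials of degree at most $m$ with no constant term, independent of each other and of $S$. Suppose that they have mean $\Theta$ and coefficients $O_*(n^{-\eta/2})$. If $\Xi$ is drawn as in Step 5, then $\TV\{S+\Xi,N(0,\hat\Sigma)\}=O(n^{-\nu})$.
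\end{lemma}

For the last lemma, fix a bounded function $\varphi$ supported in $[0,\alpha/4]$ with $\int\varphi=0$ and $\int y\varphi(y)\,dy=\alpha$.

\begin{lemma}\label{mix}
Let $K$ be sufficiently large, and let $\rho$ be either term of $\rho_n$. For all $B,c_0>0$ there is $c_1>0$ such that the following holds for large $n$. There are $\Delta\in[c_1\min(\rho,n^{-1/2}),Bn^{-1/2}]$ and, for $|\theta|\le2Bn^{-1/2}$, mixtures $\Q_\theta,\Q'_\theta$ of laws $P^n$ with $P\in\mathcal P$, such that:
\begin{itemize}
\item[(a)] $\gamma_1^*=\theta$ in every component of $\Q_\theta$, and $\gamma_1^*=\theta-\Delta$ in every component of $\Q'_\theta$;
\item[(b)] $d\Q_\theta/d\Q_0=\prod_i\{1+\theta D_i\varphi(Y_i)\}$, and $\E\{D\varphi(Y)\}=0$ in every component of $\Q_0$;
\item[(c)] $\TV(\Q_\theta,\Q'_\theta)\le c_0n^{1/2}\Delta$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem \ref{upper}}

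\begin{proof}
Work on $\mathcal G$. Proposition~\ref{pop}(a) gives
\begin{equation}\label{Gamma}
\E_*\Gamma_f(\beta)=\bar J(\gamma^*-\tilde\gamma)+H(\beta)+O(\rho_n),\qquad\beta\in\mathcal B .
\end{equation}
By Lemma~\ref{quant}, therefore,
\[
\gamma^*-\tilde\gamma=\bar J^{-1}\E_*\{\Gamma_f(\tilde\beta)-\hat H\}+O(\rho_n).
\]
By independence, $\E_*\hat N=\sum_{j=1}^m(I-\tilde J^{-1}\bar J)^j$. Since $m\ge12\nu$, Lemma~\ref{pilot} and the Neumann series give $\bar J^{-1}=(I+\E_*\hat N)\tilde J^{-1}+O(\rho_n)$. Consequently
\begin{equation}\label{bias}
\E_*\check\gamma-\gamma^*=\tilde\gamma-\gamma^*+\tilde J^{-1}\E_*\Gamma_f(\tilde\beta)=\E_*\hat\vartheta+O(\rho_n).
\end{equation}

Let $S=n^{1/2}(\E_*\hat\vartheta+\check\gamma-\E_*\check\gamma)$. By \eqref{bounded}, $\zeta_{fg}=O(1/n)$, so $S$ has the form required in Lemma~\ref{gauss}. Cumulants of independent terms add, so $\E_*\hat\Theta=\Theta$.

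We now bound the coefficients of $\hat\Theta$. Both $\hat N$ and $\Gamma_f(\tilde\beta)$ are $O_*(n^{-1/2}\log n)$. With Lemma~\ref{quant}, this shows that the linear coefficient $n^{1/2}\hat\vartheta$ is $O_*(n^{-\eta/2})$. The quadratic part has mean $u^\top(\Sigma_n-\tilde\Sigma)u/2$, and its centered coefficients are $O_*(n^{-1/2})$. The coefficients of degree $j\ge3$ are $O(n^{1-j/2})$. All of these are $O_*(n^{-\eta/2})$, so Lemma~\ref{gauss} applies.

By \eqref{bias}, $n^{1/2}(\hat\gamma-\gamma^*)$ differs from $S+\Xi$ by a conditionally nonrandom vector of norm $O(r_n)$. Since $\hat\Sigma\succeq I/b$, this shift moves $N(0,\hat\Sigma)$ by $O(r_n)$ in total variation. Also $n^{-\nu}+\Pr(\mathcal G^c)=O(r_n)$. Averaging over $W$ and Step 1, which determine $\hat\Sigma$, proves the first claim. The second follows from Lemma~\ref{pilot}.
\end{proof}

\subsection{Proof of Theorem \ref{limit}}

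\begin{proof}
For each $b$, Theorem~\ref{upper} and the argument below involve finitely many constants and lower limits on $n$, none depending on $P$. Let $b_n$ increase so slowly that $n$ exceeds these limits, and that $b_n$ and these constants are at most $\min(a_n,\log n)$. This proves the first claim. It remains to show $\hat\Sigma\to_p\Sigma(W)$, because the normal limit then follows from $r_n\log n\to0$.

By Lemma~\ref{pilot} and Proposition~\ref{pop}(d), $\hat\Sigma-\Sigma_n\to_p0$ and $\tilde J\to_pJ(W)$. Also $n/(bn_0)\to1$, and $\Gamma_{fg}(\tilde\beta)-\PP_{fg}(Ae_{\beta^*})=O(n^{-3/2}\log n)$ on $\mathcal G$. It therefore suffices to prove that $n_0\Var_*\{\PP_f(Ae_{\beta^*})\}\to_p\Omega(W)$.

Fix a unit vector $u$. Let $y_i=(2D_i-1)u^\top A(Z_i)e_{\beta^*}(Y_i,Z_i)$, $\bar y_i=\E_*(y_i\mid X_i)$, $\varepsilon=y-\bar y$ and $\tilde V=V-\pi$. With $M$ and $\Pi$ as in Proposition~\ref{mean},
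\[
n_0u^\top\PP_f(Ae_{\beta^*})=V^\top My
=\tilde V^\top\varepsilon-\tilde V^\top\Pi\varepsilon+\pi^\top M\varepsilon+\pi^\top M\bar y+\tilde V^\top M\bar y .
\]
By \eqref{meanind}, $\E_*(\varepsilon_i\mid X_i,V_i)=0$. The first term is thus centered, with variance $n_0u^\top\Omega(W_n)u$. By \eqref{trace} and (R4), the next three terms have second moments at most $Cn_0/b$, $Cn_0h^{2s}$ and $Cn_0^2h^{2(s+t)}$, with $C$ independent of $b$. Each is $o(n_0)$.

The second moment of the last term is at most $n_0$ times the squared $L^2(P_X)$ distance from $u^\top\mathbf z^\top W_n\E(\mathbf e\mid X)$ to the cellwise constant functions. This distance tends to zero in probability, because $W_n\to W$, $h\to0$ and continuous functions are dense in $L^2(P_X)$. Finally, $\Omega(W_n)\to_p\Omega(W)$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Let $L_\theta=\prod_i\{1+\theta D_i\varphi(Y_i)\}$ for $|\theta|\le2Bn^{-1/2}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
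\[
\inf_\theta\log L_\theta\ge-2B\Big|n^{-1/2}\sum_iD_i\varphi(Y_i)\Big|-4B^2\|\varphi\|_\infty^2 .
\]
By Chebyshev's inequality there is $c_2>0$, depending only on $B$, $\varepsilon_0$ and $\varphi$, such that $\Q_0(\inf_\theta L_\theta\ge c_2)\ge1-\varepsilon_0/2$ whenever Lemma~\ref{mix}(b) holds. Apply that lemma to the larger term of $\rho_n$, with $c_0=c_2\varepsilon_0/(16B)$.

By \eqref{precision}, the event $\{|U_n|\le Bn^{-1/2},\ \inf_\theta L_\theta\ge c_2\}$ has $\Q_0$-probability at least $\varepsilon_0/2$. On it, the interval $(U_n,U_n+\Delta]$ lies in the range of $\theta$. By Fubini's theorem,
\[
\int\Q_\theta(\theta-\Delta\le U_n<\theta)\,d\theta
=\E_{\Q_0}\int L_\theta\,I(U_n<\theta\le U_n+\Delta)\,d\theta\ge c_2\varepsilon_0\Delta/2 .
\]
The range has length $4Bn^{-1/2}$, so the integrand on the left is at least $2c_0n^{1/2}\Delta$ for some $\theta$. For this $\theta$, Lemma~\ref{mix}(c) gives
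\[
\Q'_\theta(U_n\ge\theta-\Delta)-\Q_\theta(U_n\ge\theta)\ge c_0n^{1/2}\Delta .
\]
By Lemma~\ref{mix}(a), both probabilities are averages of coverage probabilities over $\mathcal P$. One of them differs from $\tau$ by at least $c_0n^{1/2}\Delta/2\ge c\min(1,r_n)$.
\end{proof}

\section{Proof of Lemmas \ref{pilot}--\ref{mix}}\label{app:lem}

\subsection{Proof of Lemma \ref{pilot}}

\begin{proof}
By Hoeffding's inequality, a sum of $O(n)$ independent terms of size $O(1/n)$ is within $n^{-1/2}\log n$ of its mean, except with probability $O(n^{-a})$ for every $a$. By \eqref{bounded} and a union bound, this holds for $G_1(\beta)$ at all points of the net. At the net point nearest to $\beta^*$, $\|\E G_1\|=O(n^{-1}+h^{s+t})=O(n^{-1/2})$. Proposition~\ref{pop}(c) now gives the bound for $\tilde\beta$.

Next condition on $\tilde\beta$, and apply the same inequality to $\tilde J$ and $\PP_2(Ae_{\tilde\beta})$. By Proposition~\ref{pop}, $\tilde J^{-1}$ is then bounded, and the second statistic has mean $O(n^{-1/2})$. The identity $\tilde\gamma-\gamma^*=\tilde J^{-1}\PP_2(Ae_{\tilde\beta})$ gives the bound for $\tilde\gamma$. Given these estimates, $\tilde\Sigma$ is a sum of $O(n)$ independent terms of size $O(1/n)$, and its mean is $\Sigma_n$.
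\end{proof}

\subsection{Proof of Lemma \ref{quant}}

\begin{proof}
We first bound the three independent factors in $\hat H$, uniformly over $\beta\in\mathcal B$. Note that $\rho_n=O(n^{-1/2-\eta})=o(\delta)$.

The function $T_\beta$ is Lipschitz in $\beta$. By \eqref{bounded}, the centered part of $\Gamma_f(\tilde\beta)-\Gamma_f(\beta)$ is therefore $O_*(Rn^{-1/2})$. Its mean is $O(R^2+\rho_n)$ by \eqref{Gamma} and Proposition~\ref{pop}(b). Hence
\begin{equation}\label{incr}
\Gamma_f(\tilde\beta)-\Gamma_f(\beta)=O_*(n^{-1/2-\eta+2\epsilon}).
\end{equation}

The arguments of $\mathcal E$ in $\hat{\mathcal K}$ are purely imaginary. By \eqref{bounded}, their moduli are at most $x_n=C'/(n\delta)=o(1)$, where $C'$ is a known constant that does not involve $C_0$. Since $|1+\ii x|\le1+x^2/2$ for real $x$, we get $|\mathcal E|\le1+2x_n^2$. There are $O(n)$ cells, so
\begin{equation}\label{modulus}
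\Big|\prod_g\mathcal E\Big|\le\exp\{C''/(n\delta^2)\}\le n^\epsilon
\end{equation}
once $C_0^2\ge C''/\epsilon$. Thus $\hat{\mathcal K}=O(\delta^{-p}n^\epsilon)$.

Differentiating the convolution kernel gives $\nabla G_f^\delta-\E_*\nabla G_f^\delta=O_*(n^{-1/2}/\delta)$. By Proposition~\ref{pop}(a),
\begin{equation}\label{Gdelta}
\E_*G_f^\delta=G^\delta+O(\rho_n),\qquad \E_*\nabla G_f^\delta=\nabla G^\delta+O(\rho_n/\delta),
\end{equation}
and $\nabla G^\delta$ is bounded because $G$ is Lipschitz. Hence $\hat{\mathcal D}=O_*\{(\log n)^{p/2}\}$. The ball $\mathcal B$ has volume $O(R^p)$, so Minkowski's inequality gives
\[
\hat H=O_*\{n^{-1/2-\eta+(p+3)\epsilon}(\log n)^p\}=O_*(n^{-1/2-\eta/2}).
\]

We next compute the mean. Each factor $\mathcal E$ has mean within $x_n^{m+1}$ of $\exp(\ii\omega^\top\E_*G_{fg}^\delta/\delta)$, which has modulus one. The factors are independent, so their product has mean $\exp(\ii\omega^\top\E_*G_f^\delta/\delta)+O(nx_n^{m+1})$. The remainder is $O(\rho_n)$ because $m\ge12\nu$. The rows in $\hat{\mathcal D}$ are independent, so $\E_*\hat{\mathcal D}=\det\E_*\nabla G_f^\delta$. With \eqref{Gdelta},
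\[
\E_*(\hat{\mathcal K}\hat{\mathcal D})=w+O(\delta^{-p-1}\rho_n),\qquad
w(\beta)=\delta^{-p}\mathcal K\{G^\delta(\beta)/\delta\}\det\nabla G^\delta(\beta).
\]
By \eqref{incr}, this remainder contributes $O(R^p\delta^{-p-1}n^{-1/2-\eta+2\epsilon}\rho_n)=o(\rho_n)$ to $\E_*\hat H$. In view of \eqref{Gamma}, it remains to prove
\begin{equation}\label{three}
\int_{\mathcal B}|w|=O(1),\qquad\int_{\mathcal B}w=1+O(\rho_n),\qquad\int_{\mathcal B}Hw=O(\rho_n).
\end{equation}

The map $G^\delta$ is infinitely differentiable on $\mathcal B$, and is $\nu$-smooth with a bounded constant. It inherits the strong monotonicity in Proposition~\ref{pop}(b). For $\nu=1$ this follows from $\mathcal L\ge0$, and for $\nu>1$ from $\nabla G^\delta=\nabla G+o(1)$. Thus $G^\delta$ is a diffeomorphism of $\mathcal B$ onto its image, with positive Jacobian determinant. Denote its inverse by $\beta(u)$.

The moment conditions on $\mathcal L$ give $\|G^\delta(\beta^*)\|=O(\delta^\nu)=o(R)$. On $\mathcal G$, $\mathcal B$ contains the ball of radius $R/2$ about $\beta^*$. By strong monotonicity, its image therefore contains $\{\|u\|\le cR\}$, and $\beta(0)-\beta^*=O(\delta^\nu)$. On that ball, $\beta(\cdot)$ is $\nu$-smooth with a bounded constant. For $\nu=1$ this is again strong monotonicity. For $\nu>1$ it follows by repeated differentiation of $\nabla\beta=(\nabla G^\delta\circ\beta)^{-1}$.

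Change variables to $u=G^\delta(\beta)$, so that $w(\beta)\,d\beta=\delta^{-p}\mathcal K(u/\delta)\,du$. Since $\mathcal K$ is a Schwartz function and $R/\delta\ge n^\epsilon$, the region $\|u\|>cR$ contributes $O(n^{-a})$, for every $a$, to the integral of any polynomially bounded function. This proves the first two parts of \eqref{three}.

For the third, Taylor's theorem gives polynomials $\mathsf p_1,\mathsf p_2$ with bounded coefficients such that
\[
\beta(u)-\beta^*=\mathsf p_1(u)+O(\|u\|^\nu+\delta^\nu),\qquad H(\beta^*+v)=\mathsf p_2(v)+O(\|v\|^{\nu+1}).
\]
Here $\mathsf p_1(0)=0$, and $\mathsf p_2$ has no constant or linear term by Proposition~\ref{pop}(b). Thus $\mathsf p_2(v)-\mathsf p_2(v')=O\{(\|v\|+\|v'\|)\|v-v'\|\}$ near zero, and
\[
H\{\beta(u)\}=\mathsf p_2\{\mathsf p_1(u)\}+O\{(\|u\|+\delta)^{\nu+1}\},\qquad \|u\|\le cR.
\]
The polynomial $\mathsf p_2\circ\mathsf p_1$ vanishes at zero, so it integrates to zero against $\mathcal K(\cdot/\delta)$. The remainder contributes $O(\delta^{\nu+1})=O(\rho_n)$.
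\end{proof}

\subsection{Proof of Lemma \ref{gauss}}

\begin{proof}
By \eqref{q}, $q=q_0(1+\mathsf h)$, where $q_0$ is the $N(0,I/b)$ density and $\mathsf h$ is a polynomial of degree at most $m^2$ with coefficients $O_*(n^{-\eta/2})$. The negative part satisfies $q_-\le q_0|\mathsf h|^j$ for every $j\ge1$. Hence $\E_*\int q_-=O(n^{-a})$ for every $a$. Since $\int q=1$, the density $q_+/\int q_+$ is within $2\int q_-$ of $q$ in $L^1$. We may therefore replace the density of $S+\Xi$ by the convolution $\bar q$ of the law of $S$ with $\E_*q$. By independence, $\bar q$ has Fourier transform
\begin{equation}\label{ft}
\E_*(e^{\ii\omega^\top S})\,e^{-\|\omega\|^2/(2b)}\sum_{j=0}^m\{-\Theta(\ii\omega)\}^j/j! .
\end{equation}

Let $\|\omega\|\le\log n$. Expanding the logarithm of the characteristic function of each bounded summand of $S$ gives
\[
\E_*e^{\ii\omega^\top S}=\exp\big[-\omega^\top\tilde\Sigma\omega/2+\Theta(\ii\omega)+O\{n(n^{-1/2}\log n)^{m+1}\}\big].
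\]
Also $\Theta(\ii\omega)=O\{n^{-\eta/2}(\log n)^m\}$, so the sum in \eqref{ft} equals $e^{-\Theta(\ii\omega)}+O(n^{-\eta m/2})$. Thus \eqref{ft} equals $e^{-\omega^\top\hat\Sigma\omega/2}\{1+O(n^{-\eta m/2})\}$ in this range.

For $\|\omega\|>\log n$, both \eqref{ft} and $e^{-\omega^\top\hat\Sigma\omega/2}$ are $O(\|\omega\|^{m^2}e^{-\|\omega\|^2/(2b)})$. Their integrals over this range are smaller than every power of $n$. By Fourier inversion, $\bar q$ is uniformly within $O(n^{-\eta m/2})$ of the $N(0,\hat\Sigma)$ density.

Both $|\bar q|$ and the normal density have bounded first absolute moments. Splitting the integral at radius $T$ shows that their $L^1$ distance is $O(T^pn^{-\eta m/2}+T^{-1})$. Take $T=n^\nu$ and use $\eta m/2\ge(p+1)\nu$.
\end{proof}

\subsection{Proof of Lemma \ref{mix}}

\begin{proof}
In both constructions, $X$ is uniform on $\mathcal A\times[0,1]^k$. Given $X$, a subject is a complier or a never taker with probability $1/2$ each. Outcomes lie in $[0,1]$ and are specified by their densities. Adding $\theta\varphi$ to any of the complier densities below leaves its $\alpha$-quantile unchanged and raises its expected shortfall by $\theta$.

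\medskip\noindent\emph{The case $\rho=n^{-(s+t)/k}$.}
Choose a smooth $\sigma$ supported in $(-1,1)^k$ with $\sum_{j\in\mathbb Z^k}\sigma(x-j)^2=1$. Let $\ell=(c_3/n)^{1/k}$, with $c_3$ to be chosen, and define
\[
w_r(x)=\sum_j\varepsilon_{rj}\,\sigma(x_c/\ell-j),\qquad r=1,2.
\]
Each sequence $(\varepsilon_{rj})_j$ consists of independent fair signs. Under $\Q_\theta$ the two sequences are independent, and we set $\iota=0$. Under $\Q'_\theta$ they are equal, and we set $\iota=1$. Thus $\E\{w_1(x)w_2(x)\}=\iota$ for every $x$.

Let $a_2=c_4\ell^t$, and let $a_1\le c_4\ell^s$ be as large as possible subject to $\Delta=2a_1a_2\le Bn^{-1/2}$. Set $\pi=(1+a_1w_1)/2$. Give treated compliers, untreated compliers and never takers the densities
\[
1+\theta\varphi,\qquad1+\iota\Delta\varphi,\qquad1+(a_2w_2-\iota a_1a_2)\varphi .
\]
Fix $c_4$ so small that these densities are at least $1/2$ and $|a_1w_1|\le1/2$. The functions $a_1w_1$ and $a_2w_2$ are $s$-smooth and (if $t>0$) $t$-smooth, with constants that do not depend on $\ell$. For $\beta$ near $\beta^*$, $(\phi_\beta)_0^{\rm n}$ is affine in $x$, and $(e_\beta)_0^{\rm n}$ is a quadratic polynomial plus $a_2w_2/2$. Hence all these laws belong to $\mathcal P$ for large $K$. Parts (a) and (b) hold by construction.

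Given $X$ and the signs, the observed densities at $(V,D)=(1,1)$, $(1,0)$ and $(0,0)$ are
\begin{gather*}
\tfrac14(1+a_1w_1)(1+\theta\varphi),\qquad
\tfrac14(1+a_1w_1)\{1+(a_2w_2-\iota a_1a_2)\varphi\},\\
\tfrac14(1-a_1w_1)\{2+(a_2w_2+\iota a_1a_2)\varphi\}.
\end{gather*}
Their averages over the signs are $(1+\theta\varphi)/4$, $1/4$ and $1/2$, for both values of $\iota$.

Join two observations if their continuous covariates are within $2\ell$ in the maximum norm. Distinct connected components involve disjoint sets of signs. Given the covariates, both mixtures therefore factor over the components, and they agree on components of size one.

Consider a component of size $j\ge2$. The difference of its two mixture densities is a polynomial in $(a_1,a_2)$ that vanishes when $a_1=0$ or $a_2=0$. Its mixed second derivative is at most $C^j$ in absolute value on $[0,a_1]\times[0,a_2]$. The difference is thus at most $C^ja_1a_2$. Both densities are at least $16^{-j}$, so their squared Hellinger distance is at most $C_1^j\Delta^2$, with $C_1$ independent of $c_3$.

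By counting spanning trees, the expected number of components of size $j$ is at most
\[
\binom njj^{j-2}(4\ell)^{k(j-1)}\le ne^j(4^kc_3)^{j-1}.
\]
Squared Hellinger distance is subadditive over products and bounds the squared total variation distance. For small $c_3$,
\[
\TV(\Q_\theta,\Q'_\theta)^2\le n\Delta^2\sum_{j\ge2}(eC_1)^j(4^kc_3)^{j-1}\le c_0^2n\Delta^2,
\]
which is (c).

\medskip\noindent\emph{The case $\rho=(n\log n)^{-(\nu+1)/2}$.}
Now let $L=\lceil\log n\rceil$ and $\ell=c_3(nL)^{-1/2}$. Take a smooth, nonzero $\sigma\ge0$ supported in $(0,1)$ with $|\sigma'|\le1/2$. Define the quantile function
\[
Q(r)=r-\ell^\nu\sum_{j=0}^{L-1}(-1)^j\sigma\{(r-\alpha)/\ell-j\},\qquad 0\le r\le1 .
\]
It is $\nu$-smooth with a bounded constant, and $1/2\le Q'\le3/2$. Its inverse is therefore a $\nu$-smooth distribution function. The density $f_Q$ lies in $[2/3,2]$ and equals one outside $[\alpha,\alpha+L\ell]$. Let
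\[
\psi(y)=\frac2{1-\alpha}I\{(1+\alpha)/2<y\le1\}-\frac4\alpha I(\alpha/4<y\le\alpha/2).
\]

For $0\le u\le L\ell$, define $P_{\theta,u}$ as follows. Set $\pi=1/2$, and give never takers the uniform density. Give treated compliers the density $f_Q+u\psi+\theta\varphi$, and untreated compliers the density $1+u\psi$. Since $L\ell\to0$, these laws belong to $\mathcal P$ for large $K$ and $n$. The two complier quantiles are $Q(\alpha+u)$ and $\alpha+u$. The term $u\psi$ contributes equally to the two tail integrals, so
\[
\gamma_1^*=\theta+\frac1\alpha\int_0^{\alpha+u}\{Q(r)-r\}\,dr .
\]
At $u=j\ell$ this equals $\theta$ for even $j$ and $\theta-\Delta$ for odd $j$, where $\Delta=\alpha^{-1}\ell^{\nu+1}\int\sigma$ is of order $\rho$. Put
\[
\Q_\theta=2^{1-L}\sum_{j\ \rm even}\binom LjP_{\theta,j\ell}^n,\qquad
\Q'_\theta=2^{1-L}\sum_{j\ \rm odd}\binom LjP_{\theta,j\ell}^n .
\]
Part (a) holds. Part (b) holds because $f_Q+u\psi=1$ on the support of $\varphi$.

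The density $p_u$ of one observation is affine in $u$. Its score $S_u=\partial_up_u/p_u$ has mean zero and is bounded by a constant $C$. For the product density $p_u^n$,
\[
\partial_u^Lp_u^n=L!\,p_u^n\sum_{|\mathcal I|=L}\prod_{i\in\mathcal I}S_{u,i}.
\]
The products are orthogonal, so $\|\partial_u^Lp_u^n\|_1\le L!\binom nL^{1/2}C^L\le(C^2nL)^{L/2}$. Up to sign, $\Q_\theta-\Q'_\theta$ is $2^{1-L}$ times the $L$th finite difference of $p_u^n$ with step $\ell$. Hence
\[
\TV(\Q_\theta,\Q'_\theta)\le\ell^L(C^2nL)^{L/2}=(Cc_3)^L\le n^{-\nu}
\]
for small $c_3$. This is $o(n^{1/2}\Delta)$, which proves (c).
\end{proof}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Abadie, A., Angrist, J. and Imbens, G. (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70, 91--117.
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
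\item Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} 28, 2998--3022.
\item Cattaneo, M. D., Farrell, M. H., Jansson, M. and Masini, R. P. (2024). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Chen, L.-Y. and Yen, Y.-M. (2021). Estimations of the conditional tail average treatment effect. arXiv:2109.08793.
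\item Chernozhukov, V., Newey, W. K. and Singh, R. (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika} 110, 257--264.
\item Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} 23, 363--375.
\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\item He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{J. R. Stat. Soc. B} 85, 1223--1246.
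\item Hong, H. and Nekipelov, D. (2010). Semiparametric efficiency in nonlinear LATE models. \emph{Quant. Econ.} 1, 279--304.
\item Kac, M. (1943). On the average number of real roots of a random algebraic equation. \emph{Bull. Amer. Math. Soc.} 49, 314--320.
\item Kallus, N., Mao, X. and Uehara, M. (2024). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. \emph{J. Mach. Learn. Res.} 25.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
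\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
\item McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Nishiyama, Y. and Robinson, P. M. (2005). The bootstrap and the Edgeworth correction for semiparametric averaged derivatives. \emph{Econometrica} 73, 903--948.
\item Qiu, H. (2025). Model-agnostic bounds for augmented inverse probability weighted estimators' Wald-confidence interval coverage in randomized controlled trials. arXiv:2512.18898.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Robinson, P. M. (1995). The normal approximation for semiparametric averaged derivatives. \emph{Econometrica} 63, 667--680.
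\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.
\item Wei, B., Tan, K. M. and He, X. (2023). Estimation of complier expected shortfall treatment effects with a binary instrumental variable. arXiv:2303.12652.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\end{description}}

\end{document}
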